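\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bad}{\mathit{bad}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\C}{\mathbf{C}}

\title{Symmetry, Uniform Definitions\\ and Guarded Open Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open logic program leaves some predicates undefined. In a given state, abduction completes it with ground facts. A policy or an agent, however, must be completed before the state is known, by one finite set of rules that determines the open predicates in every state. Such rules cannot separate symmetric individuals.

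We prove that this is the only obstacle when the integrity constraints are given by semipositive guarded rules without constants or function symbols. Recursion and predicates of any arity are allowed. If every explainable finite state has an explanation that is invariant under its automorphisms, then a single normal program, with a total well-founded model, computes an explanation in all these states. The program uses auxiliary predicates, but no order, counting or choice. The condition is decidable, and the program can be constructed. When infinite states are admitted, the corresponding condition is strictly stronger and again decidable, and it yields a guarded stratified program. The problem for finite states becomes undecidable if either semipositivity or guardedness is dropped.
\end{abstract}

\section{Introduction}

Open logic programs \cite{Bo01,Bo02} model specifications in which some predicates have not yet been defined. Their motivating examples are security policies, whose users and subpolicies are missing when the policy is analyzed, and agent programs, which are extended by a state at run time.

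Two kinds of information are missing in these examples. The users and the state come from the environment. A missing subpolicy is written by a designer, who must write it once for all states. The designer's question is whether this can be done: is there one definition of the open predicates that meets the requirements in every state in which they can be met?

Bonatti \cite[Lemma 3.1]{Bo02} showed that each stable model obtained by completing an open program with rules can also be obtained with ground facts. For credulous reasoning, then, open programs behave like abduction over variable domains. The designer needs a passage in the opposite direction. Abduction provides a different set of facts for each of infinitely many states, and these must be replaced by finitely many rules.

There is an evident necessary condition. Rules that name no individuals, and that determine the open predicates, define relations that are invariant under the automorphisms of the state. So invariant explanations must exist. This condition says nothing about how to find them, and on a state without symmetries it holds trivially. We shall prove that, for a large class of specifications, it is nevertheless sufficient when it holds in all explainable states.

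The class consists of the integrity constraints written in semipositive Datalog with guarded negation \cite{BCO12}, without constants. It contains the constraints of guarded monotone SNP \cite{BCLW14}, and hence all constraint satisfaction problems over a finite template. Our results are as follows.

\begin{itemize}
\item Over finite states, a uniform definition exists if and only if every explainable state has an invariant explanation. The definition can be chosen with a total well-founded model, so it is evaluated in polynomial time. Its existence is decidable, and it can be synthesized (Theorem~\ref{thm:finite}).

\item The same equivalence holds when denumerable states are admitted. In that case the definition can be chosen guarded and stratified. These are also exactly the specifications that have a guarded definition over finite states (Theorem~\ref{thm:infinite}). They form a strictly smaller decidable class (Corollary~\ref{cor:gap}).

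\item The problem for finite states is undecidable if rule heads may be unguarded. It is also undecidable if a single defined atom may be negated (Theorem~\ref{thm:undec}).
\end{itemize}

The closest earlier work concerns finite templates. Barto and Kozik \cite{BK14} determined when Datalog can detect that an instance has no solution. Our problem is to single out a solution. Symmetric polymorphisms of all arities characterize the templates solved by linear programming \cite{Kun12} and by anonymous distributed algorithms \cite{BD21}. Those methods rely on counting, which is not available in the well-founded semantics over unordered states. Our construction avoids counting, and it covers specifications that are not finite-template problems on the given individuals.

Section~\ref{sec:prel} collects the results that we use. Section~\ref{sec:def} states the problem and the main theorems. Section~\ref{sec:csp} derives an algebraic property from the existence of invariant explanations, and Section~\ref{sec:wf} turns that property into a program. Sections~\ref{sec:strat} and~\ref{sec:undec} treat infinite states and undecidability. Section~\ref{sec:conc} concludes.

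\section{Preliminaries}\label{sec:prel}

All programs are normal and function-free. We use the stable model semantics \cite{GL88} and the well-founded semantics \cite{VRS91}. A total well-founded model is the only stable model of its program, and stratified programs have such a model. An \emph{open program} $\tup{P,F,O}$ consists of a program $P$, a set $F$ of additional symbols, and a set $O$ of predicates. Its \emph{completions} extend $P$ with rules whose head predicates are in $O$ and whose constants come from $P$ or $F$ \cite{Bo02}.

A \emph{template} $B$ is a finite structure with finitely many relations. An \emph{instance} is a structure $J$ with the same signature. Its elements are \emph{variables}, its tuples are \emph{constraints}, and its \emph{solutions} are the homomorphisms $J\to B$. A \emph{polymorphism} is a homomorphism $f:B^n\to B$. It is \emph{symmetric} if its value does not depend on the order of the arguments, and \emph{idempotent} if $f(x,\ldots,x)=x$. Every template is homomorphically equivalent to a \emph{core}, a template whose endomorphisms are automorphisms. Symmetric polymorphisms pass to the core. There they can be made idempotent by composing with the inverse of $x\mapsto f(x,\ldots,x)$.

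All algebras are finite and idempotent, so singletons are subuniverses. A \emph{subquotient} is a quotient of a subalgebra. An algebra is \emph{simple} if it has exactly two congruences. It is \emph{Taylor} if no subquotient is a two-element algebra whose operations are all projections; this agrees with the other usual definitions \cite{BJ01}. A subuniverse $Y$ of $Z$ is \emph{2-absorbing} if $b(Y,Z)\cup b(Z,Y)\subseteq Y$ for some binary term $b$. For a ternary term $t$, a \emph{$t$-set} is a nonempty subuniverse $Y$ such that $t(x,y,z)\in Y$ whenever at least two arguments lie in $Y$.

A subuniverse $R\leq W\times Z$ is \emph{subdirect} if it projects onto both factors. We view it as a bipartite graph. For $X\subseteq W$ and $Y\subseteq Z$, the sets of their neighbors are $X+R$ and $Y-R$. The \emph{center} of $R$ is $\{w\in W\mid w+R=Z\}$.

We shall use the following four results.

\begin{proposition}[{\cite[Theorem 3.2]{HL00}}]\label{pro:HL}
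Fix a finite set $\mathcal F$ of finite structures in a finite relational language. Call a structure $\mathcal F$-free if no member of $\mathcal F$ maps homomorphically into it. Let $A_0$ be a finite structure with a given set of partial automorphisms. Suppose that $A_0$ is an induced substructure of an $\mathcal F$-free structure in which these maps extend to automorphisms. Then there is a finite structure with the same properties.
\end{proposition}

\begin{proposition}[{\cite{Zh20}; see \cite[Proposition 4.3]{BBBKZ21}}]\label{pro:center}
Let $R\leq W\times Z$ be subdirect, with nonempty center. If $Z$ is Taylor and has no nonempty proper 2-absorbing subuniverse, then the center is a $t$-set of $W$ for some $t$.
\end{proposition}

\begin{proposition}[\cite{BK14}]\label{pro:width}
If a template has idempotent weak near-unanimity polymorphisms of all arities $n\geq3$, then one can construct a Datalog program that recognizes its unsolvable finite instances. In particular, this holds if it has idempotent symmetric polymorphisms of all arities.
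\end{proposition}

\begin{proposition}[\cite{GS86,FKL97}]\label{pro:total}
Every query on finite databases that is definable in inflationary fixpoint logic (IFP) can be effectively translated into a normal program whose well-founded model is total on every finite database.
\end{proposition}

\section{Open programs and uniform definitions}\label{sec:def}

We separate the predicates supplied by the environment from those supplied by the designer. Fix a denumerable set $Sk$ of constants.

\begin{definition}
A \emph{specification} consists of a finite, stratified, constant-free program $P$ with a 0-ary predicate $\bad$, and two disjoint finite sets $I$ and $O$ of other predicates that occur in no head of $P$. The members of $I$ are the \emph{state predicates}, and have positive arity. The members of $O$ are the \emph{open predicates}.

A \emph{state} is a nonempty set $S$ of ground $I$-atoms over $Sk$. An \emph{explanation} for $S$ is a set $E$ of ground $O$-atoms over the constants of $S$ such that $\bad$ is false in the stable model of $P\cup S\cup E$. If one exists, $S$ is \emph{explainable}. An explanation is \emph{invariant} if every automorphism of $S$ preserves it.
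\end{definition}

\begin{definition}
A specification is \emph{semipositive} if negation is applied only to predicates in $I\cup O$. A program, or a specification, is \emph{guarded} if the following holds in each rule: for the head and for each negative literal, its variables (if any) occur together in some positive body atom.
\end{definition}

There is no further condition on the positive part of a body. It may be cyclic or disconnected, and it may be recursive.

\begin{definition}
A \emph{definition} is a finite constant-free program $D$ with no state predicate in a head. Its predicates are those of $I\cup O$ and auxiliary predicates that do not occur in $P$. It \emph{solves} the specification on a class of states if, for each explainable $S$ in the class, $D\cup S$ has a stable model, all its stable models contain the same $O$-atoms, and these atoms form an explanation for $S$.
\end{definition}

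In this case $P\cup D\cup S$ is a consistent completion that skeptically entails $\neg\bad$, where the state and auxiliary predicates also count as open. So it witnesses a mixed inference in the sense of \cite{Bo02}, and the same $D$ serves every state. The agreement of the stable models means that $D$ determines the open predicates. Without that requirement, $D$ could simply restate the search for an explanation.

\begin{example}\label{ex:duty}
Conflicting users must be divided between two offices, one of which is described by the open predicate $a$:
\[
\begin{array}{l}
\bad\leftarrow \mathit{conflict}(X,Y),a(X),a(Y)\\
\bad\leftarrow \mathit{conflict}(X,Y),\neg a(X),\neg a(Y)\,.
\end{array}
\]
Explanations are easy to compute. However, the state $\{\mathit{conflict}(c,d),\mathit{conflict}(d,c)\}$ has no invariant explanation, so no definition solves this specification.
\end{example}

One might try to build a definition by computing which decisions are possible for each individual, and then selecting one by a fixed preference. The next example shows that this is not enough.

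\begin{example}\label{ex:sign}
Two mutually exclusive open predicates say that a request is granted or denied. It may also be left pending. We write these outcomes as $1$, $-1$ and $0$. A state fact $\mathit{lo}(x,y,z)$ requires that one of the three requests be denied, and that if one is granted, the other two be denied. A fact $\mathit{hi}(x,y,z)$ imposes the same requirements with granting and denying exchanged. These conditions are expressed by semipositive rules guarded by the state atom.

The triples allowed by $\mathit{lo}$ are those with a negative sum and nonpositive pairwise sums. Adding such triples and taking signs gives another allowed triple, and similarly for $\mathit{hi}$. Hence, if $v$ explains a finite state $S$, then
\[
x\mapsto \mathrm{sign}\sum_{\alpha\in\mathrm{Aut}(S)}v(\alpha x)
\]
is an invariant explanation.

Now let $S$ consist of the cyclic shifts of $\mathit{lo}(a,b,c)$. Each request admits all three outcomes, and the only invariant explanation denies all requests. With $\mathit{hi}$ in place of $\mathit{lo}$, each request again admits all three outcomes, but all must be granted.
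\end{example}

We can now state the main results.

\begin{theorem}\label{thm:finite}
For a semipositive guarded specification, the following are equivalent.
\begin{enumerate}
\item Every explainable finite state has an invariant explanation.
\item Some definition solves the specification on all finite states.
\item Some definition solves the specification on all finite states, and has a total well-founded model on each of them.
\end{enumerate}
These conditions are decidable. When they hold, a definition as in (3) can be computed.
\end{theorem}

\begin{theorem}\label{thm:infinite}
For a semipositive guarded specification, the following are equivalent.
\begin{enumerate}
\item Every explainable state, finite or denumerable, has an invariant explanation.
\item Some definition solves the specification on all states.
\item Some guarded stratified definition solves it on all states.
\item Some guarded definition solves it on all finite states.
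\end{enumerate}
These conditions are decidable. When they hold, a definition as in (3) can be computed.
\end{theorem}

In both theorems, (3) clearly implies (2). Moreover, (2) implies (1), because the automorphisms of $S$ permute the stable models of $D\cup S$.

\section{Open programs and constraint satisfaction}\label{sec:csp}

Until Section~\ref{sec:undec}, we fix a semipositive guarded specification. We first associate finitely many templates with it. Translations of this kind go back to \cite{FV98}, and templates whose elements are types appear in \cite{BM16}. We need the additional fact that invariant explanations give symmetric polymorphisms of these templates.

A tuple is \emph{guarded} in a state $S$ if its entries occur together in one fact of $S$. A ground atom is guarded if its argument tuple is. A \emph{scope} is a guarded tuple without repetitions; the empty tuple is a scope. A \emph{model over $S$} is a set $M$ of guarded atoms whose $I$-atoms are those of $S$, which satisfies the rules of $P$ classically, and which does not contain $\bad$.

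\begin{lemma}\label{lem:model}
The $O$-atoms of a model over $S$ form an explanation. Conversely, if $S$ has an (invariant) explanation, then there is an (invariant) model over $S$.
\end{lemma}

\begin{proof}
Let $E$ be the set of $O$-atoms of a model $M$. By semipositivity, the stable model of $P\cup S\cup E$ is contained in $M$, so it omits $\bad$.

Conversely, let $E$ be an explanation, let $E'$ consist of its guarded atoms, and let $M$ be the stable model of $P\cup S\cup E'$. If the positive body atoms of a rule instance are guarded, so are its head and its negated atoms. By induction on derivations, every atom of $M$ is therefore guarded and belongs to the stable model of $P\cup S\cup E$. Hence $M$ is a model over $S$. It is invariant if $E$ is.
\end{proof}

For each predicate $p$, take a new predicate $\bar p$. If $M$ is a set of guarded atoms, let $\overline M$ consist of $M$ and of all $\bar p(\vec a)$ such that $\vec a$ is guarded and $p(\vec a)\notin M$. The \emph{forbidden patterns} are $\{\bad\}$ and one set for each rule of $P$: its positive body atoms, its negated atoms with bars, and its head with a bar. Since $P$ is guarded, $M$ is a model iff no forbidden pattern maps homomorphically into $\overline M$. Let $m$ bound the number of variables, and $r\geq2$ the number of atoms, in a forbidden pattern.

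The \emph{type} $\tp_M(\vec a)$ of a scope in a model $M$ records its length and the formulas $\exists\vec y\,\psi(\vec x,\vec y)$ that it satisfies in $\overline M$, where $\psi$ is a conjunction of atoms and $|\vec y|\leq m$. There are finitely many types. The type of $\vec a$ \emph{asserts}, in particular, which atoms over the entries of $\vec a$ hold. The type of the empty scope is the \emph{kind} of $M$.

An \emph{immersion} of a state $T$ in a state $S$ is a homomorphism that is injective on each scope and reflects the $I$-atoms over each scope. A \emph{realization} of $T$ is an immersion $h$ of $T$ in the state of some model $M$. It gives each scope $\vec a$ the type $\tp_M(h\vec a)$. The atoms asserted by these types form a model $N$ over $T$, because $h$ maps $\overline N$ into $\overline M$.

\begin{lemma}\label{lem:glue}
Suppose that the common constants of the states $T_1$ and $T_2$ are exactly the entries of a scope $\vec a$ of both. If they have realizations that give $\vec a$ the same type, then $T_1\cup T_2$ has a realization that gives every scope its former type.
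\end{lemma}

\begin{proof}
Let $h_i$ realize $T_i$ in $M_i$. After renaming, the common constants of $M_1$ and $M_2$ are the entries of $\vec c=h_1\vec a=h_2\vec a$. Put $M=M_1\cup M_2$. All tuples over $\vec c$ are guarded in both models, and the models agree on them. Hence $\overline M=\overline{M_1}\cup\overline{M_2}$.

Suppose that a scope of $M_1$ satisfies a formula $\exists\vec y\,\psi$ as above in $\overline M$. Let $Y$ be the set of witnesses outside $M_1$, so $|Y|\leq m$. Take the conjunction of the atoms of $\overline{M_2}$ over $\vec c$ and $Y$, and quantify $Y$. This formula belongs to the common type of $\vec c$. Therefore $Y$ can be mapped into $M_1$, fixing $\vec c$, so that these atoms are preserved. Every other atom used by $\psi$ is already in $\overline{M_1}$. So the formula holds in $\overline{M_1}$.

Thus the scopes of $M_1$, and likewise those of $M_2$, keep their types. For the empty scope, this shows that $\overline M$ contains no forbidden pattern. Finally, $T_1$ and $T_2$ have the same facts over $\vec a$, so $h_1\cup h_2$ is an immersion.
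\end{proof}

\begin{definition}
Let $\ell$ be $r$ times the maximum arity in $I$. Let $K$ range over the states with at most $\ell$ constants, up to renaming, and fix an enumeration of the scopes of each $K$.

For each kind $\kappa$, the elements of the template $B_\kappa$ are the types that occur in models of kind $\kappa$. Its relation $R_K$ consists of the tuples of types given to the scopes of $K$ by realizations in such models.

For a state $S$, the variables of the instance $S^*$ are the scopes of $S$. Each immersion of $K$ in $S$ contributes a constraint $R_K$ on the images of the scopes of $K$.
\end{definition}

\begin{lemma}\label{lem:trans}
\begin{enumerate}
\item If $M$ is a model of kind $\kappa$ over $S$, then $\tp_M:S^*\to B_\kappa$ is a solution.
\item The atoms asserted by a solution $g:S^*\to B_\kappa$ form a model over $S$.
\item The templates $B_\kappa$ can be computed.
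\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) holds by definition. For (2), take at most $r$ scopes of $S$ and a guarding fact for each. Let $K$ consist of all facts of $S$ over the constants of these guards. On the scopes of $K$, the solution $g$ agrees with a realization. Taking one scope shows that $g$ asserts exactly the $I$-atoms of $S$. Taking two shows that overlapping scopes never disagree about an atom. Taking $r$ shows that no forbidden pattern is asserted.

For (3), let $h$ realize $K$ in $M$. For each formula in the type of each scope of $K$, choose witnesses and a guarding fact for every atom used. Restrict the state of $M$ to the constants of these facts and of $h(K)$, and keep the atoms of $M$ that remain guarded. The result is a model of bounded size in which $h$ gives the same types. So a bounded search finds all the relations. Every type occurs in one of them.
\end{proof}

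Call $B_\kappa$ \emph{maximal} if $B_\kappa\to B_{\kappa'}$ implies $B_{\kappa'}\to B_\kappa$. Every template in this finite family maps to a maximal one. By Lemmas~\ref{lem:model} and~\ref{lem:trans}, $S$ is explainable iff $S^*$ has a solution in some maximal template.

An arbitrary instance, such as a power of $B_\kappa$, need not have the form $S^*$. We now construct states that can take the place of these powers.

Fix a maximal $B_\kappa$ and $n\geq1$. For each $K$ and each sequence $\rho=(\rho_1,\ldots,\rho_n)$ of tuples of $R_K$, take a fresh copy $K_\rho$ of $K$. Let $S_0$ be the union of the copies. For a scope $\vec a$ of $K_\rho$, let $\lambda_i(\vec a)$ be the corresponding entry of $\rho_i$. The \emph{label} of $\vec a$ is $(\lambda_1(\vec a),\ldots,\lambda_n(\vec a))$. Each $\lambda_i$ comes from a realization of $S_0$, by Lemma~\ref{lem:glue} applied to the empty scope.

Let $\approx$ be one of two equivalences on $n$-tuples: having the same multiset of entries, or having the same set of entries.

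\begin{lemma}\label{lem:poly}
Suppose that the inclusion of $S_0$ in a state $T$ is an immersion. Suppose also that some model $M$ over $T$ gives equal types to scopes of $S_0$ with $\approx$-equivalent labels. Then $B_\kappa$ has an $n$-ary polymorphism that is constant on $\approx$-classes.
\end{lemma}

\begin{proof}
Let $\kappa'$ be the kind of $M$. Send each tuple equivalent to the label of $\vec a$ to $\tp_M(\vec a)$, and all other tuples to a fixed element of $B_{\kappa'}$. Applied to $\rho_1,\ldots,\rho_n$, this map returns the types of $K_\rho$ in $M$. So it is a homomorphism $B_\kappa^n\to B_{\kappa'}$. Its diagonal shows that $B_\kappa\to B_{\kappa'}$. By maximality, we can compose it with a homomorphism back to $B_\kappa$.
\end{proof}

Let $\Phi$ be the free group generated by the pairs $s=(\vec a,\vec b)$ of scopes of $S_0$ with equivalent labels. Take a copy $\gamma S_0$ for each $\gamma\in\Phi$, and identify $(\gamma s)\vec a$ with $\gamma\vec b$ for all $\gamma$ and $s=(\vec a,\vec b)$. Call the resulting countable state $T_\infty$. The group $\Phi$ acts on it by automorphisms, and $s$ sends $\vec a$ to $\vec b$.

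\begin{lemma}\label{lem:tree}
Give each copy $\gamma S_0$ one of the typings $\lambda_1,\ldots,\lambda_n$. If identified scopes receive equal types, then the asserted atoms form a model over $T_\infty$.
\end{lemma}

\begin{proof}
The Cayley graph of $\Phi$ is a tree. Thus $T_\infty$ is built by attaching one copy at a time along a single scope. By Lemma~\ref{lem:glue}, each finite stage has a realization with the prescribed types. A disagreement between types, or a forbidden pattern, would appear at a finite stage.
\end{proof}

It remains to replace $T_\infty$ by a finite state. Extensions of partial automorphisms were used to obtain finite models of guarded formulas in \cite{Gr99}. In our case the automorphisms need not preserve a model. They will instead permute $n$ models.

\begin{lemma}\label{lem:sym}
If every explainable finite state has an invariant explanation, then every maximal template has symmetric polymorphisms of all arities.
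\end{lemma}

\begin{proof}
Let $\approx$ be equality of multisets. For each generator $s=(\vec a,\vec b)$, choose a permutation $\sigma_s$ of $\{1,\ldots,n\}$ with $\lambda_{\sigma_s(i)}(\vec b)=\lambda_i(\vec a)$ for all $i$. Extend this choice to a homomorphism $\gamma\mapsto\sigma_\gamma$ on $\Phi$. For each $j$, give $\gamma S_0$ the typing with index $\sigma_\gamma^{-1}(j)$. Identified scopes receive equal types. Lemma~\ref{lem:tree} gives models $M_1,\ldots,M_n$ over $T_\infty$, and $\gamma M_j=M_{\sigma_\gamma(j)}$.

Form a structure $A_\infty$ on the constants of $T_\infty$ and $n$ new elements $1,\ldots,n$. Its facts are the atoms $q'(j,\vec c)$ with $q(\vec c)\in\overline{M_j}$, where $q$ may be barred or unbarred. The group $\Phi$ acts on $A_\infty$ by automorphisms. Let $\mathcal F$ consist of the structures
\[
\{q'(z,\vec x)\mid q(\vec x)\in F\},
\]
where $z$ is a new element and $F$ is a forbidden pattern or a pair $\{p(\vec x),\bar p(\vec x)\}$. Then $A_\infty$ is $\mathcal F$-free.

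Let $A_0$ be the substructure induced by the constants of $S_0$ and $1,\ldots,n$. Each generator $s=(\vec a,\vec b)$ restricts to a partial automorphism of $A_0$, consisting of $\vec a\mapsto\vec b$ and $\sigma_s$. By Proposition~\ref{pro:HL}, these maps extend to automorphisms of a finite $\mathcal F$-free extension $A$ of $A_0$. The group $\Gamma$ generated by the extensions preserves the set $\{1,\ldots,n\}$. Put
\[
T=\bigcup_{\gamma\in\Gamma}\gamma(S_0),\qquad
N=\{q(\vec c)\mid \vec c\mbox{ is guarded in }T\mbox{ and }q'(1,\vec c)\in A\}.
\]
A guarded tuple of $T$ has the form $\gamma\vec d$, with $\vec d$ guarded in $S_0$. For $j=\gamma^{-1}(1)$, we have
\[
q(\gamma\vec d)\in N\quad\mbox{iff}\quad q(\vec d)\in\overline{M_j}\,.
\]
Consequently, $N$ contains exactly one of $p(\vec c)$ and $\bar p(\vec c)$ for each guarded $\vec c$ of the right length. For $p\in I$, the equivalence reads: $p(\gamma\vec d)\in N$ iff $p(\vec d)\in S_0$. So the $I$-atoms of $N$ are those of $T$, and the inclusion of $S_0$ in $T$ is an immersion. Since $A$ is $\mathcal F$-free, $N$ contains no forbidden pattern. Its unbarred atoms therefore form a model over $T$.

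Thus $T$ is finite and explainable. By hypothesis and Lemma~\ref{lem:model}, it has an invariant model. Scopes with equivalent labels lie in the same $\Gamma$-orbit, so they have the same type in this model. Now apply Lemma~\ref{lem:poly}.
\end{proof}

\section{Open programs and the well-founded semantics}\label{sec:wf}

Let $C$ be a core template, and let $\C$ be the algebra of its idempotent polymorphisms. We shall select solutions under the following condition:
\begin{quote}
(F)\quad Every simple subquotient of $\C$ has an element fixed by all its automorphisms.
\end{quote}
Symmetric polymorphisms of all arities imply (F): apply one to a list of all the elements of the subquotient. Carvalho and Krokhin \cite{CK16} proposed testing for such polymorphisms through the automorphisms of subquotients; see also \cite{BM21}. The form of this test that our decision procedure needs will come out of the construction.

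Condition (F) is decidable. Subalgebras, their congruences, and isomorphisms between subquotients are described by invariant relations on $C$ of arity at most two. Such a relation has at most $|C|^2$ tuples, so its invariance can be tested with the operations of arity $|C|^2$. Note also that (F) makes all subquotients of $\C$ Taylor.

All the algebras below belong to the variety generated by $\C$. So $t$ may range over the finitely many ternary operations of $\C$. We use two elementary properties of $t$-sets.
\begin{itemize}
\item If $R$ is subdirect and $X$ is a $t$-set, then $X+R$ is a $t$-set. In particular, images and preimages of $t$-sets under surjective homomorphisms are $t$-sets.
\item A finite family of pairwise intersecting $t$-sets has nonempty intersection, and this intersection is a $t$-set. For three sets, apply $t$ to one point from each pairwise intersection. The general case follows by induction, replacing two sets by their intersection.
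\end{itemize}

Let $\pi_i:Q\to Z_i$ $(1\leq i\leq k)$ be surjective homomorphisms onto simple subquotients of $\C$. A \emph{$t$-cylinder} is a set $\pi_i^{-1}(Y)$, where $Y$ is a proper $t$-set of $Z_i$. It is \emph{safe} if it is maximal under inclusion among $t$-cylinders, and meets every maximal $t$-cylinder.

In the application, $Q$ is the set of remaining solutions. The safe $t$-cylinders can all be imposed at once, since they intersect pairwise. The next lemma shows that, when no cylinder is safe, the coordinates can be set independently. Its last steps follow the analysis of linked relations in \cite{BK12,BBBKZ21}.

\begin{lemma}\label{lem:indep}
Assume (F), and let the $\pi_i$ have distinct kernels. If there is no safe $t$-cylinder for any $t$, then $(\pi_1,\ldots,\pi_k)$ maps $Q$ onto $Z_1\times\cdots\times Z_k$.
\end{lemma}

\begin{proof}
A \emph{$t$-box} is a product of $t$-sets, one from each factor under consideration.

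\medskip\noindent
\emph{Step 1. Each proper $t$-set of $Z_i$ is disjoint from a maximal proper $t$-set of $Z_i$.}
Every $t$-cylinder lies in a maximal one, which is not safe. So every $t$-cylinder is disjoint from a maximal one. Let $H'$ be any maximal $t$-cylinder disjoint from $\pi_i^{-1}(Y)$. Then $\pi_i(H')$ is a $t$-set that misses $Y$. By maximality,
\begin{equation}\label{eq:sat}
H'=\pi_i^{-1}(\pi_i(H')),
\end{equation}
and $\pi_i(H')$ is a maximal proper $t$-set.

It follows that $Z_i$ has no nonempty proper 2-absorbing subuniverse. If one were witnessed by $b$, it would be a $t$-set for $t(x,y,z)=b(x,y)$. But any two such $t$-sets $Y,Y'$ meet, since both contain $b(Y,Y')$.

\medskip\noindent
\emph{Step 2. The image of $Q$ meets every $t$-box.}
By the intersection property, it suffices to consider two coordinates $i\neq j$. Suppose that the cylinders $H=\pi_i^{-1}(Y)$ and $\pi_j^{-1}(Y')$ are disjoint. Then $\pi_j(H)$ is a proper $t$-set. Choose a maximal $t$-cylinder $H'$ disjoint from $\pi_j^{-1}(\pi_j(H))$, and hence from $H$. Equation~(\ref{eq:sat}) holds for both $i$ and $j$. So $H'$ is a union of classes of the join of the two kernels. These are distinct maximal congruences, so their join is total. This contradicts $\emptyset\neq H'\neq Q$.

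\medskip\noindent
\emph{Step 3. In a product of some of the $Z_i$, every proper $t$-set $Y$ misses a $t$-box.}
For one factor, use Step 1. Otherwise write the product as $Z_i\times W$, and choose $w$ whose fiber $\{z\mid(z,w)\in Y\}$ is not $Z_i$. By idempotence, the fiber is empty or a $t$-set. So it misses some $t$-set $X$ of $Z_i$. The projection of $Y\cap(X\times W)$ to $W$ is empty or a $t$-set, and it omits $w$. By induction, it misses a $t$-box $X'$. Then $Y$ misses $X\times X'$.

\medskip\noindent
\emph{Step 4. Let $W$ be a product of some of the $Z_j$, and let $R\leq W\times Z_i$ be proper and subdirect, with nonempty center. Then $w+R$ is a proper $t$-set for some $w$ and $t$.}
By Step 1 and Proposition~\ref{pro:center}, the center is a proper $t$-set for some $t$. By Step 3, it misses a $t$-set $X$. Choose $w\in X$ with $Y=w+R$ maximal under inclusion. Then $Y$ is a nonempty proper subuniverse. If $c$ is in the center, then $t(w,w,c)$ belongs to $X$, and its neighbors include $t(Y,Y,Z_i)\supseteq Y$. By maximality, $t(Y,Y,Z_i)=Y$. The same argument applies to the other two positions.

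\medskip\noindent
\emph{Step 5. No proper, reflexive, symmetric $T\leq Z_i^2$ has a nonempty center.}
Suppose that $c$ is in the center. Step 4 gives a proper $t$-set $Y=w+T$, and $c\in Y$ by symmetry. Step 1 gives a maximal proper $t$-set $Y'$ disjoint from $Y$. The $t$-set $Y'+T$ contains $Y'\cup\{c\}$ and omits $w$. This contradicts the maximality of $Y'$.

\medskip\noindent
\emph{Step 6. If $R\leq W\times Z_i$ is subdirect and has empty center, then each $w\in W$ has exactly one neighbor.}
Let $T_e\leq Z_i^e$ consist of the $e$-tuples whose entries have a common neighbor. Since the center is empty, there is a least $e$ such that $T_e$ is proper, and $e\geq2$. If $e\geq3$, choose $(a_1,\ldots,a_e)\notin T_e$. The relation
\[
\{(x,y)\mid(x,y,a_3,\ldots,a_e)\in T_e\}
\]
is a proper, reflexive, symmetric subuniverse with $a_3$ in its center. This contradicts Step 5. We have shown that, for any subdirect relation with empty center, some two elements of $Z_i$ have no common neighbor. In particular, $T_2$ is proper.

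Suppose that $T_2$ is not equality. Its transitive closure is a congruence of the simple algebra $Z_i$, so it is total. Square $T_2$ repeatedly under composition, and let $T$ be the last proper relation obtained. By Step 5, $T$ has empty center. Yet any two elements have a common $T$-neighbor, contrary to the preceding paragraph. So $T_2$ is equality, as required.

\medskip\noindent
\emph{Step 7. Conclusion.}
Suppose that the lemma fails. Take a minimal set $G$ of coordinates on which the image $R$ of $Q$ is not the full product. For $i\in G$, view $R$ as a subdirect relation between the product of the other factors in $G$ and $Z_i$.

Its center is empty. Otherwise, Step 4 gives a proper $t$-set $w+R$, which misses a $t$-set $Y'$. The $t$-set $Y'-R$ omits $w$, so it misses a $t$-box $X$ by Step 3. Then $R$ misses $X\times Y'$, contrary to Step 2.

By Step 6, each coordinate of $R$ is a function of the others. If $|G|=2$, then two kernels coincide, which is excluded. So $|G|\geq3$. Choose distinct $i,j\in G$. For each assignment $v$ to the other coordinates in $G$, the fiber $R_v\leq Z_i\times Z_j$ is the graph of an isomorphism. If $v$ and $v'$ differ in exactly one coordinate, then $R_v$ and $R_{v'}$ are disjoint. Composing one isomorphism with the inverse of the other gives an automorphism of $Z_i$ without fixed points. This contradicts (F).
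\end{proof}

\begin{lemma}\label{lem:select}
If (F) holds, then one can construct IFP formulas that decide whether a finite instance has a solution in $C$, and define a solution when it does.
\end{lemma}

\begin{proof}
By (F), we can choose an element $e(Z)$ of each simple subquotient $Z$ so that every isomorphism $Z\to Z'$ sends $e(Z)$ to $e(Z')$. Fix also an order on the ternary operations of $\C$.

Let $J$ be a solvable finite instance. We maintain a subuniverse $L(x)$ of $\C$ for each variable $x$, initially $C$. Let $Q$ be the algebra of solutions $g$ with $g(x)\in L(x)$ for all $x$. Repeat the following round.
\begin{enumerate}
\item Replace each $L(x)$ by $\{g(x)\mid g\in Q\}$. Stop if all lists are singletons.
\item For every $x$ and every maximal proper congruence $\theta$ of $L(x)$, consider the homomorphism $g\mapsto g(x)/\theta$ on $Q$. If this family has a safe $t$-cylinder for some $t$, take the first such $t$. Whenever a condition $g(x)/\theta\in Y$ describes a safe $t$-cylinder, delete the values that violate it from $L(x)$. All these deletions are simultaneous.
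\item If there was no safe cylinder, then for all these pairs $(x,\theta)$ simultaneously, delete from $L(x)$ the values outside the class $e(L(x)/\theta)$.
\end{enumerate}
The lists remain subuniverses, and each round that does not stop shrinks one of them. The set $Q$ remains nonempty. In (2), this follows from the intersection property. In (3), homomorphisms with equal kernels have the same cylinders and impose the same condition, by the choice of $e$. So we may keep one for each kernel and apply Lemma~\ref{lem:indep}. Hence the procedure ends with a solution.

The procedure treats all variables alike, so its result is invariant under the automorphisms of $J$. For $J=C^n$, the result is a symmetric polymorphism, which we can make idempotent. Proposition~\ref{pro:width} therefore applies to the expansion of $C$ by all subuniverses of $\C$, including the singletons.

Represent the lists by predicates $\mathit{Out}_a(x)$, for $a\in C$, meaning that $a$ has been deleted from $L(x)$. For fixed $a,b$, consider the statement
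\[
\mbox{some $g\in Q$ has $g(x)=a$ and $g(y)=b$.}
\]
It is the negation of a Datalog query, applied to $J$ with the current lists and two singleton constraints. So it is expressed by an IFP formula with free variables $x,y$. Inclusion and disjointness of two cylinders are Boolean combinations of these statements. Maximality and safety are then first-order expressible, because lists, congruences, $t$-sets and ternary operations range over fixed finite sets. Thus one round is IFP-definable. The predicates $\mathit{Out}_a$ only grow, so the whole procedure is an inflationary induction. Solvability of $J$ is decided by the same Datalog query.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If (1) holds, then the core of every maximal template satisfies (F), by Lemma~\ref{lem:sym}.

Suppose conversely that all these cores satisfy (F). The variables of $S^*$ are tuples of bounded length, and its constraints are first-order definable in $S$. So the formulas of Lemma~\ref{lem:select} translate into IFP formulas over $S$. In a fixed order, take the first core in which $S^*$ has a solution. Define a solution there, include the core in its template, and output the $O$-atoms asserted by the resulting types. By Lemmas~\ref{lem:model} and~\ref{lem:trans}, this is an explanation whenever one exists. Apply Proposition~\ref{pro:total} to each open predicate, using disjoint auxiliary predicates. This gives (3).

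Since (3) implies (2) and (2) implies (1), all three conditions are equivalent to (F) for these cores. The templates are computable, (F) is decidable, and the construction is effective.
\end{proof}

\section{Open programs and stratification}\label{sec:strat}

The procedure above depends on the finiteness of the state, and it compares individuals that need not occur in a common fact. Theorem~\ref{thm:infinite} says that giving up either feature has the same effect. The relevant templates are those of \emph{width one} \cite{FV98,DP99}. Their connection with solving infinite instances without choice appears in \cite{RTW17}.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Choose $n$ at least as large as the domain and every relation of each $B_\kappa$. Consider the following decidable condition:
\begin{quote}
(W)\quad Every maximal template has an $n$-ary polymorphism whose value depends only on the set of its arguments.
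\end{quote}
We already know that (3) implies (2) and (2) implies (1), and clearly (3) implies (4). We show that (1) and (4) each imply (W), and that (W) implies (3). Use the construction of Section~\ref{sec:csp}, with $\approx$ as equality of sets.

\medskip\noindent
\emph{(1) implies (W).}
Choose typings for the copies in $T_\infty$ from the root outward. A new copy is attached along a scope whose type is already prescribed. That type occurs in the label of the scope in the new copy, so some $\lambda_i$ agrees with it. By Lemma~\ref{lem:tree}, $T_\infty$ is explainable, and so it has an invariant model. Scopes with equivalent labels lie in one $\Phi$-orbit. Lemma~\ref{lem:poly} applies.

\medskip\noindent
\emph{(4) implies (W).}
Let $D$ be a guarded definition as in (4). For an explainable finite state, let $M$ be the model determined by $P$ and the output of $D$. The stable models involved consist of guarded atoms. Hence each statement $\tp_M(\vec x)=\beta$ is expressible in guarded second-order logic, in which relation quantifiers range over sets of guarded tuples. Let $q$ bound the quantifier ranks of these formulas.

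There are finitely many rank-$q$ theories of states with a distinguished scope. Suppose that several such states agree on that scope and are glued along it. By the standard composition argument (see \cite{Ma04}), the theory of the result depends only on the number of parts with each theory, counted up to a threshold $N$. The argument applies because every guarded tuple lies within one part.

Let $X$ be the set of entries of a label. Let $\mathcal U_X$ be the class of finite states with a distinguished scope that have, for every $\beta\in X$, a realization giving that scope the type $\beta$. This class contains $(S_0,\vec a)$ whenever the label of $\vec a$ has entry set $X$. By Lemma~\ref{lem:glue}, it is closed under gluing. Choose one representative of each rank-$q$ theory in $\mathcal U_X$, and obtain $U_X$ by gluing $N$ copies of each.

Attach a fresh copy of the appropriate $U_X$ to every scope of $S_0$, obtaining a finite state $T$. By Lemma~\ref{lem:glue}, each $\lambda_i$ extends to the types of a realization of $T$. So $T$ is explainable. Moreover, if we omit the copy attached at $\vec a$, the remaining state, with $\vec a$ distinguished, belongs to $\mathcal U_X$. Thus $(T,\vec a)$ has the same rank-$q$ theory as $U_X$. It follows that $\tp_M(\vec a)$ depends only on $X$, and Lemma~\ref{lem:poly} applies.

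\medskip\noindent
\emph{(W) implies (3).}
For each maximal template, run arc consistency on $S^*$. That is, delete a value $\beta$ of a variable $x$ if, for some constraint and some position occupied by $x$, every allowed tuple with $\beta$ in that position uses a deleted value. This is a positive recursion with finite bodies, and it deletes no value used by a solution.

If no list becomes empty, the lists of each constraint are the projections of its surviving tuples. Enumerate these tuples, with repetitions, as a sequence of length $n$. This shows that applying the polymorphism in (W) to each list gives a solution. The argument does not require the state to be finite.

The definition takes the first maximal template with no empty list, and outputs the $O$-atoms asserted by this solution. It is stratified. It is also guarded: heads and negated list predicates concern scopes, and immersions are described by positive state atoms together with negated atoms and inequalities over scopes. Equality is defined by guarded rules with head $\mathit{eq}(X,X)$.
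\end{proof}

\begin{corollary}\label{cor:gap}
The specification of Example~\ref{ex:sign} is solved on all finite states by a definition with total well-founded models. No guarded definition solves it on all finite states, and no definition solves it on all states.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:finite}. For the others, take the state whose incidence graph is a tree and in which every individual occurs exactly once in each argument position of $\mathit{lo}$ and of $\mathit{hi}$. Every outcome is allowed in every position, so an explanation can be built outward from a root. The automorphism group is transitive on individuals, so an invariant explanation would be constant. But $\mathit{lo}$ allows only the constant $-1$, and $\mathit{hi}$ only the constant $1$. Apply Theorem~\ref{thm:infinite}.
\end{proof}

\section{Open programs and undecidability}\label{sec:undec}

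Neither of the two hypotheses of Theorem~\ref{thm:finite} can be removed from its decidability claim.

\begin{theorem}\label{thm:undec}
Each of conditions (1)--(3) of Theorem~\ref{thm:finite} is undecidable for the following classes of specifications, even with unary open predicates:
\begin{enumerate}
\item[(a)] semipositive specifications in which only the heads may be unguarded;
\item[(b)] nonrecursive guarded specifications that are semipositive except for one rule $\bad\leftarrow\neg\obs$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each reduction, either (3) holds or (1) fails. So it treats all three conditions at once.

(a) Containment of Datalog queries is undecidable \cite{Sh93}. By marking the answer tuple with a new state predicate, we may take two programs with 0-ary goals $g_1,g_2$ and disjoint defined predicates. Take their union and add $\bad\leftarrow g_2$. Add also the rules of Example~\ref{ex:duty}, on new predicates, with $g_1$ inserted in both bodies.

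If $g_1$ always implies $g_2$, then $g_1$ is false in every explainable state, and the empty definition solves the specification. Otherwise, take a finite database that derives $g_1$ but not $g_2$. Add a symmetric conflict between two new individuals. This state is explainable and has no invariant explanation.

(b) It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling \cite{GK72}. Use binary state predicates $h,v$ and a unary state predicate for each tile. Guarded constraints on the state say that each individual carries exactly one tile, and that tiles match along $h$ and $v$. The open predicates are $\mathit{red}$, $m_h$ and $m_v$. For $d\in\{h,v\}$ and each tile predicate $c$, add:
\[
\begin{array}{l}
\obs\leftarrow c(X),m_d(X)\\
\bad\leftarrow m_d(X),d(X,Y)\\
\obs\leftarrow d(Z,X),d(Z,Y),\mathit{red}(X),\neg\mathit{red}(Y)\\
\obs\leftarrow h(Z,U),v(U,X),v(Z,V),h(V,Y),\mathit{red}(X),\neg\mathit{red}(Y)\\
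\bad\leftarrow\neg\obs\,.
\end{array}
\]
Call $(X,Y)$ a \emph{fork} if it satisfies the state atoms in one of the bodies containing $\mathit{red}$, for some values of the other variables.

Suppose that there is a periodic tiling. Take a tiled torus and replace each point by two twins, copying each edge in all four ways. Coloring one twin red gives an explanation. An invariant explanation would color twins alike, and it cannot use $m_h$ or $m_v$. The members of a fork are equal or twins, so it cannot derive $\obs$. Hence (1) fails.

Suppose that there is no periodic tiling, and let $S$ be finite and explainable. If some individuals lack a $d$-successor, marking exactly these with $m_d$ gives an explanation. Otherwise, consider bisimilarity with respect to $h$, $v$ and the tiles. If the members of every fork were bisimilar, then $h$ and $v$ would induce commuting functions on the finite quotient. Both would be permutations on the eventual image of their composition, and this would give a periodic tiling. So some fork $(X,Y)$ has members that are not bisimilar. The bisimilarity classes have an IFP-definable linear order \cite{Ot99}. Color red the first class that contains such an $X$. This is an IFP-definable explanation, and Proposition~\ref{pro:total} gives (3).
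\end{proof}

\section{Summary and Conclusions}\label{sec:conc}

A single stable model of a completion can be reproduced with facts \cite{Bo02}. We have determined when the facts needed in different states can be produced by one set of rules. For semipositive guarded specifications over finite states, this is possible exactly when no explainable state requires a symmetry to be broken (Theorem~\ref{thm:finite}). An algorithm can therefore return either a definition that works for every finite number of individuals, or a finite state that proves that no definition exists. In the second case, the state is found by enumeration.

The treatment of the domain affects the answer. One definition may work on all finite domains even though none works when a denumerable domain is admitted (Corollary~\ref{cor:gap}). The specifications that survive this extension are exactly those with guarded definitions, and for them stratified negation is enough (Theorem~\ref{thm:infinite}).

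Our positive results concern integrity constraints. They do not extend to arbitrary observations that must also be derived, by Theorem~\ref{thm:undec}(b). The explanations that we define need not be minimal, and we have not determined the complexity of the decision problems. We also do not know which specifications can be solved on finite states by unguarded stratified definitions. Example~\ref{ex:sign} is a natural first case of this question.

\begin{thebibliography}{99}

\bibitem{BCO12} V.~B\'ar\'any, B.~ten Cate, M.~Otto. Queries with guarded negation. \emph{Proc.\ VLDB Endowment} 5(11), 2012.

\bibitem{BBBKZ21} L.~Barto, Z.~Brady, A.~Bulatov, M.~Kozik, D.~Zhuk. Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. \emph{Proc.\ LICS}, 2021. arXiv:2104.11808.

\bibitem{BK12} L.~Barto, M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8(1), 2012.

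\bibitem{BK14} L.~Barto, M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J.\ ACM} 61(1), 2014.

\bibitem{BCLW14} M.~Bienvenu, B.~ten Cate, C.~Lutz, F.~Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans.\ Database Systems} 39(4), 2014.

\bibitem{BM16} M.~Bodirsky, A.~Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. \emph{Proc.\ LICS}, 2016.

\bibitem{Bo01} P.~A.~Bonatti. Reasoning with open logic programs. \emph{Proc.\ LPNMR}, 2001.

\bibitem{Bo02} P.~A.~Bonatti. Abduction, ASP and open logic programs. arXiv:cs/0207021, 2002.

\bibitem{BM21} Z.~Brady, H.~Mui. Symmetric operations on domains of size at most 4. arXiv:2102.07329, 2021.

\bibitem{BJ01} A.~Bulatov, P.~Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

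\bibitem{BD21} S.~Butti, V.~Dalmau. The complexity of the distributed constraint satisfaction problem. \emph{Proc.\ STACS}, 2021.

\bibitem{CK16} C.~Carvalho, A.~Krokhin. On algebras with many symmetric operations. \emph{Int.\ J.\ Algebra and Computation} 26, 2016. arXiv:1406.5061.

\bibitem{DP99} V.~Dalmau, J.~Pearson. Closure functions and width 1 problems. \emph{Proc.\ CP}, 1999.

\bibitem{FV98} T.~Feder, M.~Y.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J.\ Computing} 28(1), 1998.

\bibitem{FKL97} J.~Flum, M.~Kubierschky, B.~Lud\"ascher. Total and partial well-founded Datalog coincide. \emph{Proc.\ ICDT}, 1997.

\bibitem{GL88} M.~Gelfond, V.~Lifschitz. The stable model semantics for logic programming. \emph{Proc.\ ICLP/SLP}, 1988.

\bibitem{Gr99} E.~Gr\"adel. On the restraining power of guards. \emph{J.\ Symbolic Logic} 64(4), 1999.

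\bibitem{GK72} Y.~Gurevich, I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math.\ J.} 13, 1972.

\bibitem{GS86} Y.~Gurevich, S.~Shelah. Fixed-point extensions of first-order logic. \emph{Annals of Pure and Applied Logic} 32, 1986.

\bibitem{HL00} B.~Herwig, D.~Lascar. Extending partial automorphisms and the profinite topology on free groups. \emph{Trans.\ AMS} 352, 2000.

\bibitem{Kun12} G.~Kun, R.~O'Donnell, S.~Tamaki, Y.~Yoshida, Y.~Zhou. Linear programming, width-1 CSPs, and robust satisfaction. \emph{Proc.\ ITCS}, 2012.

\bibitem{Ma04} J.~A.~Makowsky. Algorithmic uses of the Feferman--Vaught theorem. \emph{Annals of Pure and Applied Logic} 126, 2004.

\bibitem{Ot99} M.~Otto. Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. \emph{Theoretical Computer Science} 224, 1999.

\bibitem{RTW17} D.~Rorabaugh, C.~Tardif, D.~Wehlau. Logical compactness and constraint satisfaction problems. \emph{Logical Methods in Computer Science} 13(1), 2017.

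\bibitem{Sh93} O.~Shmueli. Equivalence of Datalog queries is undecidable. \emph{J.\ Logic Programming} 15(3), 1993.

\bibitem{VRS91} A.~Van Gelder, K.~A.~Ross, J.~S.~Schlipf. The well-founded semantics for general logic programs. \emph{J.\ ACM} 38(3), 1991.

\bibitem{Zh20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J.\ ACM} 67(5), 2020.

\end{thebibliography}

\end{document}
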